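# Fair Near Neighbor Search with Few Copies: The Price of Independence in Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair near neighbor data structure answers a query with a uniformly random point of its neighborhood. Aumüller, Pagh, and Silvestri describe a filter structure for inner product search that stores each point once and has query time $n^{\rho+o(1)}$. To obtain independent fair samples, they store each point $\Theta(\log n)$ times. We ask what fairness costs when a point may be stored only $k$ times, for a constant $k$.

We determine the optimal query exponent for indexes that file points under data-independent keys and access them through key ranges. With constant error probability, a single fair sample has exponent $\rho$, like ordinary search, but independent samples for a repeated query have exponent exactly $(k+1)\rho/(k+\rho)$. With error probability $1/n$, all three problems have exponent $1-\big(\sqrt{1-\rho}-\sqrt{\rho/k}\big)_+^2$. We give the exponents for all error probabilities $n^{-\gamma}$.

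The upper bounds use $k$ sorted arrays. They yield independent sampling with high probability in $O(n)$ space, with exponent arbitrarily close to $\rho$. The lower bounds allow adaptive queries and arbitrary correlation between the $k$ keys of a point.

## 1 Introduction

A similarity search index decides which of many acceptable answers a user sees. Aumüller, Pagh, and Silvestri [5] and Har-Peled and Mahabadi [11] proposed that it should choose uniformly among the near neighbors of the query. The paper [5] distinguishes a single uniform sample from a sequence of independent samples. With locality-sensitive hashing, it solves both problems within polylogarithmic factors of the same bound.

The situation is less clear when space is tight. Consider unit vectors, and call a point *near* if its inner product with the query is at least $\alpha$ and *far* if it is less than $\beta$. Section 5 of [5] gives a search structure that keeps one reference to each point and has query exponent
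$$\rho=\frac{(1-\alpha^2)(1-\beta^2)}{(1-\alpha\beta)^2}.$$
This structure overlooks each near point with a small constant probability. That barely affects a single sample. However, an overlooked point stays overlooked however often the query is repeated. The remedy in [5] is to build $\Theta(\log n)$ copies of the structure.

Replication is expensive, particularly when buckets hold the vectors themselves. We therefore ask: *how fast can a fair query be if each point is stored only $k$ times, and does independence then have a price?*

Let $S$ be a set of $n$ unit vectors in $\mathbb R^d$. Write $B_S(\mathbf q,\alpha)$ for the set of near points and $b_S(\mathbf q,\alpha)$ for its size.

**Definition 1.** A data structure solves one of the following problems *with error $\delta$* if the stated property holds for every $S$ and $\mathbf q$ with $b=b_S(\mathbf q,\alpha)\ge1$. Probabilities are over both construction and queries.

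1. *Search:* with probability at least $1-\delta$, the answer is a point of $S$ that is not far.
2. *Sampling* ($\alpha$-NNS): each near point is the answer with probability at least $(1-\delta)/b$.
3. *Independent sampling* ($\alpha$-NNIS): if $\mathbf q$ is asked $n$ times, each sequence of $n$ near points is the sequence of answers with probability at least $(1-\delta)/b^n$.

Thus samples are exactly uniform and independent outside a failure event of probability $\delta$. Item 3 is the repeated-query problem of [5, Appendix A]. Our data structure also handles $n$ arbitrary queries, with error $n\delta$.

### 1.1 Results

Fix $0\le\beta<\alpha<1$, an integer $k\ge1$, and $\gamma\ge0$. Throughout, $\delta\le1/2$ and $\delta=n^{-\gamma+o(1)}$, so constant error corresponds to $\gamma=0$. With $x_+=\max\{x,0\}$, define
$$\psi(g)=1-\Big(\sqrt{1-\rho}-\sqrt{g\rho/k}\Big)_+^2,\qquad \varphi(\gamma)=\max_{\kappa\ge0}\,\big(\psi(\gamma+\kappa)-\kappa\big).$$
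Where $\psi(g)<1$, the function $\psi(g)-g$ is a concave quadratic in $\sqrt g$. Its maximum is at $\gamma^*=k\rho(1-\rho)/(k+\rho)^2<1/4$. Hence
$$\varphi(\gamma)=\begin{cases}\dfrac{(k+1)\rho}{k+\rho}+\gamma&\text{if }\gamma\le\gamma^*,\\[2mm] \psi(\gamma)&\text{if }\gamma\ge\gamma^*.\end{cases}$$

Call $(S,\mathbf q)$ a *gap instance* if every point is near or far.

- Sections 3–5 give a data structure of $O(kn)$ words. On gap instances, its expected query time is $n^{\psi(\gamma)+o(1)}$ for search and $\alpha$-NNS, and $n^{\varphi(\gamma)+o(1)}$ for $\alpha$-NNIS (Theorems 1 and 2). As in [5], points between the thresholds contribute an additive term.
- Section 6 shows that all three exponents are optimal for the $k$-copy indexes of Definition 2, whenever $d=\omega(\log n)$ (Theorem 4).

For $\rho=1/4$, the optimal exponents are as follows.

| Problem | $k=1$ | $k=2$ | $k=4$ | $k=16$ | $k\to\infty$ |
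|---|---|---|---|---|---|
| Search or NNS, constant $\delta$ | 0.250 | 0.250 | 0.250 | 0.250 | 0.250 |
| NNIS, constant $\delta$ | 0.400 | 0.333 | 0.294 | 0.262 | 0.250 |
| All three, $\delta=1/n$ | 0.866 | 0.737 | 0.621 | 0.451 | 0.250 |

These bounds have three consequences.

*Independence has a polynomial price.* This holds exactly when $\gamma<\gamma^*$. With one copy and constant error, independence raises the exponent from $\rho$ to $2\rho/(1+\rho)$.

*Logarithmically many copies are unnecessary.* Take $\gamma=2$. Then any $n$ queries receive independent uniform answers with probability $1-1/n$, in $O(kn)$ space and with exponent at most $\rho+\sqrt{2/k}$. Letting $k$ grow arbitrarily slowly recovers the exponent $\rho$ of [5]. In our model, no constant $k$ does.

*Coordinating the copies does not improve the exponent.* One might place the second copy of a point so that it serves the queries that miss the first. The lower bound permits this, and the matching upper bound uses independent copies.

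### 1.2 Previous work

**Fair sampling.** Independent range sampling was introduced by Hu, Qiao, and Tao [12]. The high-dimensional results of [5, 11] are consolidated in [4], which retains the nearly-linear space construction. Andoni et al. [2] relate fairness to adversarial robustness and study a version with a flexible radius. These works do not consider a fixed number of copies.

**Search in small space.** Probing many buckets of few tables goes back to Panigrahy [18] and Lv et al. [16]. Space-time trade-offs were developed in [13, 9, 3], and Wei [21] obtained trade-offs without false negatives. Measuring space as $n^{1+o(1)}$ does not distinguish one copy from polylogarithmically many, and so hides the dependence on $\delta$ studied here. SOAR [20] is a practical index that coordinates a small number of copies.

Our arrays combine the maximum inner product rule of [5], the enumeration of product codes by total score from Becker et al. [7], and the variable-length prefixes of LSH Forest [6]. Performing expensive steps rarely and compensating with larger weights is the Russian roulette technique of Monte Carlo simulation; see, e.g., [19]. Counting a point only at its first occurrence follows Karp and Luby [14].

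**Lower bounds.** Known bounds for hashing and filtering [17, 9, 3, 1] limit the probability that a near pair collides. In particular, [3] shows that $\rho$ is optimal for $\beta=0$ in the list-of-points model. We need instead a sharp lower bound on the polynomially small probability that *all* $k$ copies are missed. For $k=1$ and $\beta=0$, such an estimate can be drawn from Borell's theorem [8], but estimates for correlated copies cannot be multiplied.

Our argument uses the relation between entropy and drift due to Föllmer; see Lehec [15]. Expressing a derivative through forward and backward drifts has an analogue for Schrödinger bridges [10].

### 1.3 Discussion of the model

Our upper bounds are ordinary data structures. The lower bounds concern the following model, in which $S=\{\mathbf p_1,\dots,\mathbf p_n\}$.

**Definition 2.** A *$k$-copy index* draws measurable maps $w_1,\dots,w_k$ from the unit sphere to $\{0,1\}^\ell$, where $\ell=n^{o(1)}$. Their joint distribution is arbitrary but independent of $S$. The *keys* of $\mathbf p$ are $w_1(\mathbf p),\dots,w_k(\mathbf p)$.

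The query algorithm knows the maps and accesses $S$ only by *probes*. A probe specifies a lexicographic interval $I$ of keys and an ordered list $Z$ of indices. It *retrieves* $(i,\mathbf p_i)$ for the first $i$ in $Z$ such that $\mathbf p_i$ has a key in $I$, or reports that there is none. Only retrieved points may be output. Each probe costs one unit. Computation, randomness, and memory between queries are free.

Probes can scan a bucket or a subtree of a trie, draw a random point from it, or find its point of minimum rank under a permutation. The model does not provide exact range counts or data-dependent keys, and we make no cell-probe claim.

## 2 Preliminaries

As in [5], a vector takes $O(1)$ words and an inner product takes $O(1)$ time. Otherwise, add the space for the vectors and multiply running times by $d$. The notation $\tilde O$ hides polylogarithmic factors in $n$. A quantity is *negligible* if it is $n^{-\omega(1)}$. We assume that $n$ is large, and put
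$$J=\lceil\log_2n\rceil,\qquad \lambda=\lceil\ln^2n\rceil.$$
For a given query, $b$ is the number of near points and $\bar b$ is the number of points that are neither near nor far.

For $s,s'\in(-1,1)$, let
$$H(s,s')=\frac{(s-s')^2}{(1-s^2)(1-s'^2)}=\sinh^2(\operatorname{artanh}s-\operatorname{artanh}s').$$
Then $1+H(\alpha,\beta)=1/\rho$. Both the upper and the lower bound use the following intermediate threshold. The lemma holds for all $-1<\beta<\alpha<1$.

**Lemma 1.** *If $0\le g<k(1-\rho)/\rho$, there is $\theta\in(\beta,\alpha]$ such that*
$$\psi(g)\,\big(1+H(\theta,\beta)\big)=1\qquad\text{and}\qquad k\,\psi(g)\,H(\alpha,\theta)=g.$$

*Proof.* Let $\Lambda=\operatorname{artanh}\alpha-\operatorname{artanh}\beta$, so that $\cosh\Lambda=1/\sqrt\rho$ and $\tanh\Lambda=\sqrt{1-\rho}$. Define $y\in(0,\Lambda]$ by $\tanh y=\sqrt{1-\rho}-\sqrt{g\rho/k}$, and let $\theta=\tanh(\operatorname{artanh}\beta+y)$. Then $1+H(\theta,\beta)=\cosh^2y=1/\psi(g)$, and
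$$\sqrt{\psi(g)H(\alpha,\theta)}=\frac{\sinh(\Lambda-y)}{\cosh y}=\cosh\Lambda\,(\tanh\Lambda-\tanh y)=\sqrt{g/k}.\qquad\square$$

## 3 An index with adjustable recall

We first build an index whose probability of missing a near point can be chosen at query time.

**Construction.** Let
$$M=\lceil e^{\sqrt{\ln n}}\rceil,\qquad \Delta=\sqrt{2\ln M},\qquad L=\Big\lceil\frac{\ln n}{(1-\alpha^2)\ln M}\Big\rceil.$$
Draw independent standard Gaussian vectors $\mathbf a_{i,j}$ for $i\in[L]$ and $j\in[M]$. The key of $\mathbf p$ is $(j_1,\dots,j_L)$, where $j_i$ maximizes $\langle\mathbf a_{i,j},\mathbf p\rangle$ over $j$. Sort references to the points by key.

Build $k$ such arrays independently, and store the $k$ keys with each point. Keys have $O(\log n)$ bits, so the space is $O(kn)$ words. The construction time is $n^{1+o(1)}$.

**Query.** Let $\eta=1/\ln\ln n$. The query takes a length $t\le L$ and a threshold $\theta\in[\beta,\alpha]$; put $\theta'=(1-\eta)\theta$. The *score* of a prefix $(j_1,\dots,j_t)$ is $\sum_{i\le t}\langle\mathbf a_{i,j_i},\mathbf q\rangle$. In each array, select all prefixes of length $t$ with score at least $\theta't\Delta$.

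Each selected prefix defines a possibly empty range of array entries. Let $\mathcal R$ be the collection of these ranges over all arrays. A point is *covered* if it has an entry in $\mathcal R$.

To list $\mathcal R$, compute all $kLM$ inner products and traverse the prefixes depth first. Abandon a prefix if its best completion falls below the threshold. Every surviving prefix leads to a selected one, whose range is located by binary search. This takes time $n^{o(1)}(1+|\mathcal R|)$. Given the inner products, testing whether a stored point is covered takes $O(kL)$ time and does not require listing $\mathcal R$.

**Lemma 2.** *Fix $C>0$. For every $\varepsilon\in[n^{-C},1]$ there are $t$ and $\theta$, independent of $S$ and $\mathbf q$, for which the collection $\mathcal R=\mathcal R(\varepsilon)$ has these properties:*

1. *Each near point is covered with probability at least $1-\varepsilon$.*
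2. *The expected number of ranges plus far entries in $\mathcal R$ is at most $n^{\psi(\log_n(1/\varepsilon))+o(1)}$, uniformly in $\varepsilon$.*

*Proof.* Let $g\in[0,C+1]$ and $\psi=\psi(g)$. We achieve miss probability at most $n^{-g+\zeta}$ and expected size at most $n^{\psi+\zeta}$, where $\zeta=o(1)$ does not depend on $g$. The lemma follows by taking $g=\log_n(1/\varepsilon)+\zeta$, since $\psi$ is uniformly continuous.

If $\psi=1$, take $t=0$, which covers everything. Otherwise take $\theta$ from Lemma 1 and
$$t=\Big\lceil\frac{\psi\ln n}{(1-\theta^2)\ln M}\Big\rceil\le L,\qquad\text{so that}\qquad M^t=n^{\psi/(1-\theta^2)+o(1)}.$$
Consider one array. The score of a fixed prefix is $\mathcal N(0,t)$. The expected number of selected prefixes is therefore at most $M^{t(1-\theta'^2)}=n^{\psi+o(1)}$.

If $\langle\mathbf p,\mathbf q\rangle=s$, the score of the prefix of $\mathbf p$ is distributed as
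$$s\sum_{i\le t}X_i+\sqrt{(1-s^2)t}\;G.$$
Here each $X_i$ is a maximum of $M$ standard normals, $G$ is standard normal, and all are independent. Let $\mathcal E$ be the event that every $X_i\ge(1-\eta)\Delta$. Since $M\Pr[G\ge(1-\eta)\Delta]=\Omega(M^\eta/\Delta)=\omega(\log n)$, the event $\mathcal E$ fails with negligible probability. We will also use that $(s-u)/\sqrt{1-s^2}$ increases with $s$ for each fixed $|u|<1$.

*Near points.* Let $s\ge\alpha$. On $\mathcal E$, a miss requires $\sqrt{(1-s^2)t}\,G<-(1-\eta)(s-\theta)t\Delta$. This has probability at most
$$M^{-t(1-\eta)^2(\alpha-\theta)^2/(1-\alpha^2)}=n^{-\psi H(\alpha,\theta)+o(1)}=n^{-g/k+o(1)}.$$
Hence all $k$ arrays miss with probability at most $n^{-g+o(1)}$.

*Far points.* We show that the prefix of a far point is selected with probability at most $n^{\psi-1+o(1)}$. If $\theta'\le\beta$, then $\theta-\beta\le\eta$ and $\psi=1-o(1)$, so there is nothing to prove. Assume $\theta'>\beta$.

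For $0\le u\le\Delta$, Jensen's inequality gives
$$\mathrm E[e^{uX_i}]\le(Me^{\Delta^2/2})^{u/\Delta}=e^{u\Delta}.$$
For $0\le s\le\beta$, apply the Chernoff bound with parameter $\mu=(\theta'-s)\Delta/(1-s^2)$, which satisfies $\mu s\le\Delta$. The selection probability is at most
$$e^{t(\mu s\Delta+\mu^2(1-s^2)/2-\mu\theta'\Delta)}=M^{-t(\theta'-s)^2/(1-s^2)}\le n^{-\psi H(\theta,\beta)+o(1)}=n^{\psi-1+o(1)}.$$
For $s<0$, selection on $\mathcal E$ requires $\sqrt t\,G\ge\theta't\Delta$. Its probability is at most $M^{-t\theta'^2}$, which is the bound for $s=0$. $\square$

## 4 Near neighbor sampling

Call an entry of $\mathcal R$ *valid* if its point is near and the entry lies in the first array that covers this point. Every covered near point has exactly one valid entry.

To *thin $\mathcal R$ at rate $\pi$*, list its ranges, mark each entry independently with probability $\pi$, and collect the points of the valid marked entries. Using geometric skips, this takes time $n^{o(1)}(1+|\mathcal R|)$ plus $\tilde O(1)$ per marked entry.

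Thinning is our only access to the points, and it fits Definition 2. Prefix each key with its array number, and probe each range repeatedly along a random list that contains each index with probability $\pi$.

**Query.** Let $\mathcal R=\mathcal R(\varepsilon_0)$, where $\varepsilon_0=\delta/(4(J+1))$. Thin it at rates $\pi=2^{-J},2^{-J+1},\dots,1$, stopping as soon as the collected set $Y$ has at least $\lambda$ points. Return a uniform point of the last set $Y$, or $\perp$ if it is empty.

**Lemma 3.** *Fix the arrays, and let $b_0$ be the number of covered near points. Except with negligible probability, the last rate $\pi$ and the last set $Y$ satisfy $\pi b_0\le4\lambda$ and $b_0/2\le|Y|/\pi\le2b_0$.*

*Proof.* At each rate, $|Y|$ is binomial with mean $\pi b_0$. By Chernoff bounds, the following hold at all rates except with probability $(J+1)e^{-\Omega(\lambda)}$. If $\pi b_0\le\lambda/2$, then $|Y|<\lambda$. Otherwise, $|Y|$ is within a factor 2 of its mean.

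The means start at no more than 1 and double, so the process stops no later than the first mean that is at least $2\lambda$. If it reaches $\pi=1$, then $|Y|=b_0$. Both claims follow. $\square$

**Theorem 1.** *The data structure solves search and $\alpha$-NNS with error $\delta$ in $O(kn)$ space. Its expected query time is*
$$n^{\psi(\gamma)+o(1)}+\tilde O\Big(\frac{\bar b}{b+1}+\delta\bar b\Big).$$

*Proof.* By symmetry, the answer is uniform among the covered near points. Each near point is therefore returned with probability at least $(1-\varepsilon_0)/b$.

By Lemma 2, ranges and far entries cost $n^{\psi(\gamma)+o(1)}$ in expectation. There are at most $k(b_0+\bar b)$ other entries. Given the arrays, Lemma 3 shows that $\tilde O(1+\bar b/(b_0+1))$ of them are marked in expectation. Finally, Markov's inequality gives $\Pr[b_0<b/2]\le2\varepsilon_0\le\delta$. $\square$

## 5 Near neighbor independent sampling

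For independence, every near point must be reachable once the arrays are fixed. If $b=n^\kappa$, a union bound suggests using $\mathcal R(\delta/b)$, at cost $n^{\psi(\gamma+\kappa)+o(1)}$. However, only a small fraction of the neighbors need such a wide search. It suffices to perform that search for a correspondingly small fraction of the queries.

**Construction.** We use the arrays of Section 3 unchanged.

**Query.** For $0\le j\le J$, let $\varepsilon_j=2^{-j}\varepsilon_0$ and $\mathcal R_j=\mathcal R(\varepsilon_j)$. The *level* of a point is the least $j$ for which $\mathcal R_j$ covers it, or $\infty$ if there is none. It can be computed from the stored keys in $\tilde O(1)$ time. A valid entry of $\mathcal R_j$ must now also belong to a point of level $j$.

1. Run the thinning procedure of Section 4 on $\mathcal R_0$. If the last set $Y$ is empty, return $\perp$. Otherwise set $B=4|Y|/\pi$.
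2. Repeat the following round $(J+1)\lambda^2$ times.
   - (a) Choose $j$ uniformly from $\{0,\dots,J\}$. If $2^j>B$, end the round. Otherwise continue with probability $2^{-j}$.
   - (b) Thin $\mathcal R_j$ at rate $2^j/B$, obtaining $Y$. If more than $k\lambda2^j$ marked entries turn out to be near, abort at once and return $\perp$.
   - (c) With probability $\min\{1,|Y|/\lambda\}$, return a uniform point of $Y$.
3. Return $\perp$.

Queries use fresh randomness and do not modify the arrays.

**Theorem 2.** *The data structure solves $\alpha$-NNIS with error $\delta$ in $O(kn)$ space. Its expected query time is*
$$n^{\varphi(\gamma)+o(1)}+\tilde O\Big(\frac{\bar b}{b+1}+\delta\bar b\Big).$$
*For any fixed sequence of $n$ queries, the answers are uniform and independent outside a failure event of probability at most $n\delta$.*

*Proof.* Call the arrays *good* for $\mathbf q$ if, for every $0\le j\le J$, at most $2^{-j-1}b$ near points have level greater than $j$. By Lemma 2 and Markov's inequality, this fails with probability at most
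$$\sum_{j=0}^J2^{j+1}\varepsilon_j=\delta/2.$$

*Correctness.* If $b=0$, the answer is always $\perp$. Let $b\ge1$, fix good arrays, and let $b_j$ count the near points of level $j$. Since $2^{-J-1}b<1$, every near point has finite level. Moreover, $b_0\ge b/2$ and $b_j\le2^{-j}b$. By Lemma 3, we have $b\le B\le8b$ except with negligible probability. Fix such a $B$.

In step 2(b), the number of marked near entries is binomial with mean at most $k2^j$. An abort thus has negligible probability, and we may analyze the rounds without it.

Let $\mathbf p$ be a near point of level $j$. Then $b_j\ge1$, so $2^j\le b\le B$. One round returns $\mathbf p$ with probability
$$\frac1{J+1}\cdot2^{-j}\cdot\frac{2^j}{B}\cdot\mathrm E\Big[\frac1{\max\{\lambda,|Y|\}}\;\Big|\;\mathbf p\in Y\Big].$$
Given $\mathbf p\in Y$, the variable $|Y|-1$ is binomial with mean at most $2^jb_j/B\le1$. It reaches $\lambda$ with probability at most $1/\lambda!$. The displayed probability is therefore
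$$\frac{1-n^{-\omega(1)}}{(J+1)B\lambda},$$
whatever the level of $\mathbf p$.

A round succeeds with probability at least $1/(16(J+1)\lambda)$, so step 3 is reached with negligible probability. As $b\le n$, every near point is the answer with probability at least $(1-n^{-\omega(1)})/b$.

Given the arrays, the answers are independent. Each sequence of $n$ near points thus has probability at least
$$(1-\delta/2)(1-n^{-\omega(1)})\,b^{-n}\ge(1-\delta)\,b^{-n}.$$
For $n$ arbitrary queries, take a union bound over the events that the arrays are not good.

*Running time.* Step 1 was analyzed in Theorem 1. A round opens $\mathcal R_j$ with probability at most $2^{-j}$, whatever the arrays are. Write $2^j=n^\kappa$. By Lemma 2, the ranges and far entries of $\mathcal R_j$ contribute expected time at most
$$n^{\psi(\gamma+\kappa)-\kappa+o(1)}\le n^{\varphi(\gamma)+o(1)}.$$
The abort rule limits the expected number of near entries examined in a round to $O(k\lambda)$.

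At most $k\bar b/B$ of the remaining entries are marked in expectation. For good arrays this is $O(\bar b/(b+1))$, apart from a negligible event. Other arrays occur with probability at most $\delta$, and for them it is $O(\bar b)$. Summing over the polylogarithmically many levels and rounds gives the bound. $\square$

For $\delta\le1/n$, the term $\delta\bar b$ disappears. The additive term then matches that of [5] up to polylogarithmic factors.

## 6 Lower bounds

We plant near points among far ones and insert a test point at an intermediate correlation $\theta$ with the query. If the algorithm often finds the test point, it also retrieves many far points. If it often misses the test point, it misses near points too frequently. Both implications follow from one inequality.

### 6.1 Comparing two correlations

Standard Gaussian vectors $\mathbf x,\mathbf q\in\mathbb R^d$ are *$s$-correlated* if they are jointly Gaussian with $\mathrm E[\mathbf x\mathbf q^\top]=sI$.

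**Lemma 4.** *Let $K>0$. Let a random seed $\omega$, independent of $(\mathbf x,\mathbf q)$, determine a label $f(\mathbf x)$ from a finite set and a list $Q(\mathbf q)$ of at most $e^K$ labels. For $s$-correlated vectors, put*
$$p(s)=\Pr[f(\mathbf x)\in Q(\mathbf q)],\qquad D(s)=\ln(1/p(s)).$$
*Unless $p$ is identically zero, all $s,s'\in(-1,1)$ satisfy*
$$\Big|\operatorname{arsinh}\sqrt{D(s)/K}-\operatorname{arsinh}\sqrt{D(s')/K}\Big|\le|\operatorname{artanh}s-\operatorname{artanh}s'|.$$

*Proof.* The density $\phi_s$ of $(\mathbf x,\mathbf q)$ is positive, and $p(s)$ is its integral against a fixed bounded function. So $p$ is smooth, and it is either identically 0, identically 1, or strictly between them everywhere. Assume the last case. It suffices to prove
$$(1-s^2)\,|D'(s)|\le2\sqrt{D(s)(D(s)+K)}\qquad(s\ne0),\tag{1}$$
because the derivative of $\operatorname{arsinh}\sqrt{D/K}$ is $D'/(2\sqrt{D(D+K)})$.

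Fix $s\ne0$ and write $D=D(s)$. Let $F$ be the event $f(\mathbf x)\in Q(\mathbf q)$, and let $\mathrm E_F$ denote expectation conditioned on $F$.

*A walk between the vectors.* Let $N\ge2$ and $h=(1-s^2)/N$. With fresh independent standard Gaussian vectors $\mathbf e_1,\dots,\mathbf e_N$, put
$$\mathbf z_i=s\mathbf x+\sqrt h\,(\mathbf e_1+\dots+\mathbf e_i),\qquad \mathbf q=\mathbf z_N.$$
Each coordinate of $\mathbf z_i$ has variance $a_i=s^2+ih$. The steps of the reversed walk are
$$\boldsymbol\xi_i=\frac{\mathbf z_{i-1}-(a_{i-1}/a_i)\,\mathbf z_i}{\sqrt{ha_{i-1}/a_i}}.$$
The vector $\boldsymbol\xi_i$ is standard Gaussian and uncorrelated with $\mathbf z_i,\dots,\mathbf z_N$. Hence $\mathbf q,\boldsymbol\xi_N,\dots,\boldsymbol\xi_1$ are independent, and together they determine $\mathbf x$.

Corresponding coordinates of $\boldsymbol\xi_i$ and $\mathbf x$ have covariance $c_i=s\sqrt{h/(a_{i-1}a_i)}$. From now on, $i$ and all sums range over $1,\dots,N-1$. The sequence $c_i^2=s^2(1/a_{i-1}-1/a_i)$ is decreasing, and
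$$\sum c_i^2=\frac{(N-1)h}{a_{N-1}}\ge(N-1)h.\tag{2}$$

*The derivative.* In a single coordinate, $\xi_i$ and $e_{i+1}$ are uncorrelated. Their covariances with $(x,q)$ are $(c_i,0)$ and $(0,\sqrt h)$. Gaussian regression gives
$$\mathrm E[\xi_ie_{i+1}\mid x,q]=c_i\sqrt h\,\Big(\frac{(x-sq)(q-sx)}{(1-s^2)^2}+\frac{s}{1-s^2}\Big).$$
The expression in parentheses is the contribution of this coordinate to $\partial_s\ln\phi_s$. Summing over coordinates and averaging over $F$ yields
$$\mathrm E_F\langle\boldsymbol\xi_i,\mathbf e_{i+1}\rangle=-c_i\sqrt h\,D'(s).\tag{3}$$

*Two drifts.* Define
$$\mathbf v_i=\mathrm E_F[\mathbf e_{i+1}\mid\omega,\mathbf x,\mathbf e_1,\dots,\mathbf e_i],\qquad \mathbf u_i=\mathrm E_F[\boldsymbol\xi_i\mid\omega,\mathbf q,f(\mathbf x),\boldsymbol\xi_N,\dots,\boldsymbol\xi_{i+1}].$$
Let $V_i=\mathrm E_F\|\mathbf v_i\|^2$ and $U_i=\mathrm E_F\|\mathbf u_i\|^2$.

The event $F$ depends only on $\omega$, $f(\mathbf x)$, $\mathbf z_i$, and $\mathbf e_{i+1}+\dots+\mathbf e_N$. So $\mathbf v_i$ is a function of $(\omega,f(\mathbf x),\mathbf z_i)$, which the conditioning in $\mathbf u_i$ determines. Also, the conditioning in $\mathbf v_i$ determines $\boldsymbol\xi_i$. Therefore
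$$\mathrm E_F\langle\boldsymbol\xi_i,\mathbf e_{i+1}\rangle=\mathrm E_F\langle\boldsymbol\xi_i,\mathbf v_i\rangle=\mathrm E_F\langle\mathbf u_i,\mathbf v_i\rangle.$$
With (3), this gives
$$|c_i|\sqrt h\,|D'(s)|\le\sqrt{U_iV_i}.\tag{4}$$

Given $F$ and $\omega,\mathbf x,\mathbf e_1,\dots,\mathbf e_i$, the remaining steps are exchangeable. Thus $\mathbf v_i$ is a conditional expectation of $\mathbf v_{i+1}$, and the sequence $V_i$ is nondecreasing.

*Entropy bounds.* A distribution with mean $\mathbf m$ has relative entropy at least $\|\mathbf m\|^2/2$ with respect to the standard Gaussian. The law of $(\omega,\mathbf x,\mathbf e_1,\dots,\mathbf e_N)$ given $F$ has relative entropy $D$ with respect to its unconditioned law. The chain rule gives
$$\sum V_i\le2D.$$

Next consider the law of $(\omega,\mathbf q,f(\mathbf x),\boldsymbol\xi_N,\dots,\boldsymbol\xi_1)$ given $F$. Compare it with the following reference law. The variables $\omega,\mathbf q,\boldsymbol\xi_N,\dots,\boldsymbol\xi_1$ are unconditioned, and the label is drawn afresh, uniformly from $Q(\mathbf q)$ (or is a dummy if the list is empty). The density ratio is at most $e^{D+K}$. Under the reference law, each $\boldsymbol\xi_i$ is standard Gaussian given everything listed before it. The chain rule gives
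$$\sum U_i\le2(D+K).$$

*Combining the bounds.* Multiply (4) by $|c_i|$ and sum. Apply Cauchy–Schwarz, and then Chebyshev's sum inequality to the oppositely ordered sequences $c_i^2$ and $V_i$:
$$\sqrt h\,|D'(s)|\sum c_i^2\le\sqrt{\sum U_i}\,\sqrt{\sum c_i^2V_i}\le2\sqrt{D(D+K)}\,\sqrt{\frac{\sum c_i^2}{N-1}}.$$
By (2), $(N-1)h\,|D'(s)|\le2\sqrt{D(D+K)}$. Letting $N\to\infty$ proves (1). $\square$

Lemma 4 concerns a label that belongs to a short list. The event that all $k$ keys *avoid* the probed intervals can also be put in this form, because the complement of a few intervals is again a union of a few intervals.

**Lemma 5.** *Fix $\tau>0$ and $\theta,s\in(-1,1)$. Let a seed independent of $(\mathbf x,\mathbf q)$ determine $k$ key maps of length $\ell=n^{o(1)}$, a set of admissible queries, and, for each admissible $\mathbf q$, a union $\mathcal I(\mathbf q)$ of at most $T=n^{\tau+o(1)}$ intervals. For $s$-correlated vectors, define*
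$$\begin{aligned}\mathrm{hit}(s)&=\Pr[\mathbf q\text{ is admissible and some key of }\mathbf x\text{ is in }\mathcal I(\mathbf q)],\\ \mathrm{miss}(s)&=\Pr[\mathbf q\text{ is admissible and no key of }\mathbf x\text{ is in }\mathcal I(\mathbf q)].\end{aligned}$$

1. *If $\mathrm{hit}(\theta)\ge1/8$, then $\mathrm{hit}(s)\ge n^{-\tau H(\theta,s)-o(1)}$.*
2. *If $\mathrm{miss}(\theta)\ge1/8$, then $\mathrm{miss}(s)\ge n^{-k\tau H(\theta,s)-o(1)}$.*

*Proof.* An interval is a disjoint union of at most $2\ell$ classes, each consisting of all keys with a given prefix. Partition both $\mathcal I(\mathbf q)$ and its complement in this way, using at most $2\ell(T+1)$ prefixes for each. For inadmissible queries, let $Q(\mathbf q)=\emptyset$.

For part 1, add to the seed a uniform pair $(j,t)\in[k]\times\{0,\dots,\ell\}$. Let $f(\mathbf x)$ be the prefix of length $t$ of the $j$th key. Let $Q(\mathbf q)$ consist of the prefixes partitioning $\mathcal I(\mathbf q)$. At every correlation,
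$$\frac{\mathrm{hit}}{k(\ell+1)}\le p\le\mathrm{hit},$$
and we may take $K=(\tau+o(1))\ln n$.

For part 2, add $k$ independent uniform lengths to the seed. Let $f(\mathbf x)$ be the $k$-tuple of the corresponding key prefixes. Let $Q(\mathbf q)$ consist of all $k$-tuples of prefixes from the partition of the complement. Then $p=\mathrm{miss}/(\ell+1)^k$, and we may take $K=(k\tau+o(1))\ln n$.

In both cases, $D(\theta)/K=o(1)$. Lemma 4 gives $D(s)\le K\,(H(\theta,s)+o(1))$, which proves both claims. $\square$

### 6.2 Retrieving a whole neighborhood

**Theorem 3.** *Let $d=\omega(\log n)$, fix $0\le\kappa<1$ and $\tau<\psi(\gamma+\kappa)$, and put $b=\lceil n^\kappa\rceil$. Let $\delta'\le\min\{2/3,\,n^{-\gamma+o(1)}\}$. For large $n$, no $k$-copy index has both of the following properties on every gap instance with at most $b$ near points:*

1. *It makes at most $n^\tau$ probes in expectation.*
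2. *It retrieves all near points with probability at least $1-\delta'$.*

*Proof.* Suppose that such an index exists. We may assume $0<\tau<1$. Put $g=\gamma+\kappa$ and $T=n^\tau\ln n$. Choose constants $\alpha'>\alpha$ and $\beta'<\beta$ in $(-1,1)$, and define $\rho'$ and $\psi'$ from them. By continuity, we can keep $\tau<\psi'(g)$.

*The instance.* Draw independent standard Gaussian vectors $\mathbf q,\mathbf y_1,\dots,\mathbf y_n$. Each index $j$ is independently *planted* with probability $b/(10n)$. Set $s_j=\alpha'$ if $j$ is planted and $s_j=\beta'$ otherwise, and put
$$\mathbf x_j=s_j\mathbf q+\sqrt{1-s_j^2}\,\mathbf y_j.$$
The index receives the normalized vectors. Since $d=\omega(\log n)$, all planted points are near and all others are far, except with negligible probability. By Markov's inequality, fewer than $b$ points are planted with probability at least $9/10$.

*Removing adaptivity.* Choose $i\in[n]$ uniformly and independently. The seed consists of the key maps, the algorithm's coins, $i$, and $(s_j,\mathbf y_j)$ for all $j\ne i$.

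The seed and $\mathbf q$ determine a *reduced run*, in which probes are answered as though point $i$ had no keys. Call $\mathbf q$ admissible if fewer than $b$ indices other than $i$ are planted, and the reduced run halts within $T$ probes after retrieving all of them.

A probe $(I,Z)$ of the reduced run is *open to $i$* if $i$ precedes the retrieved index in $Z$, or if $i$ is in $Z$ and nothing is retrieved. Let $\mathcal I(\mathbf q)$ be the union of the intervals of these probes.

The actual run agrees with the reduced run until it retrieves point $i$. So, for admissible $\mathbf q$, it retrieves point $i$ exactly when $\mathbf x_i$ has a key in $\mathcal I(\mathbf q)$. Given $s_i$, the pair $(\mathbf x_i,\mathbf q)$ is $s_i$-correlated and independent of the seed. We can therefore define hit and miss as in Lemma 5. They satisfy three estimates.

*Admissible queries are common.* With probability at least $\frac9{10}\cdot\frac13-o(1)$, fewer than $b$ points are planted and the actual run retrieves all of them and halts within $T$ probes. This run is independent of $i$, so it then retrieves point $i$ with probability at most $T/n=o(1)$. If it does not, $\mathbf q$ is admissible. Hence, for every $s$,
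$$\mathrm{hit}(s)+\mathrm{miss}(s)\ge1/4.\tag{5}$$
When $b=1$, the retrieval condition is vacuous, and the bound improves to $9/10-o(1)$.

*Far points are rarely hit.* If $i$ is not planted and $\mathbf q$ is admissible, the instance has fewer than $b$ planted points. On gap instances with at most $b$ near points, a uniform index is retrieved with probability at most $n^{\tau-1}$. Since $i$ is not planted with probability at least $9/10$,
$$\mathrm{hit}(\beta')\le n^{\tau-1+o(1)}.\tag{6}$$

*Near points are rarely missed.* Suppose that $i$ is planted, $\mathbf q$ is admissible, and point $i$ is not retrieved. Then between 1 and $b$ points are planted, and $i$ is the *only* planted index that the actual run misses. Some point is planted with probability at most $\min\{1,b/10\}$. As $i$ is independent of the run,
$$\frac b{10n}\,\mathrm{miss}(\alpha')\le\frac1n\Big(\delta'\min\{1,b/10\}+n^{-\omega(1)}\Big).$$
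It follows that
$$\mathrm{miss}(\alpha')\le\min\big\{2/3+o(1),\;n^{-g+o(1)}\big\}.\tag{7}$$

*The contradiction.* Fix $\theta\in(-1,1)$. By (5), one of $\mathrm{hit}(\theta)$ and $\mathrm{miss}(\theta)$ is at least $1/8$. Lemma 5, together with (6) or (7) respectively, gives
$$1\le\tau\big(1+H(\theta,\beta')\big)+o(1)\qquad\text{or}\qquad g\le k\tau H(\alpha',\theta)+o(1).\tag{8}$$
There are three cases.

- If $0<g<k(1-\rho')/\rho'$, take $\theta$ from Lemma 1 for $\alpha',\beta'$. Both alternatives in (8) become $\psi'(g)\le\tau+o(1)$, which is false.
- If $g\ge k(1-\rho')/\rho'=kH(\alpha',\beta')$, take $\theta=\beta'$. Both alternatives fail because $\tau<1$.
- If $g=0$, then $b=1$. The improved form of (5), together with (7), gives $\mathrm{hit}(\alpha')\ge9/10-2/3-o(1)>1/8$. So the first alternative holds with $\theta=\alpha'$. It says $\psi'(0)=\rho'\le\tau+o(1)$, which is false. $\square$

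### 6.3 The optimal exponents

**Theorem 4.** *Let $d=\omega(\log n)$. For a $k$-copy index with error $\delta$, the worst-case expected number of probes per query on gap instances is at least*

1. *$n^{\psi(\gamma)-o(1)}$ for search and for $\alpha$-NNS;*
2. *$n^{\varphi(\gamma)-o(1)}$ for $\alpha$-NNIS.*

*Proof.* On a gap instance with one near point, a search or sampling algorithm retrieves that point with probability at least $1-\delta$. Part 1 is thus Theorem 3 with $\kappa=0$.

For part 2, suppose that each repetition makes at most $n^\sigma$ probes in expectation. Let $\kappa=(\gamma^*-\gamma)_+$ and $b=\lceil n^\kappa\rceil$, and repeat the query $b\lambda\le n$ times.

If there are at most $b$ near points, independent uniform samples include all of them except with probability at most $be^{-\lambda}$. The repetitions therefore retrieve the whole neighborhood with probability at least $1-\delta-n^{-\omega(1)}$. They use at most $n^{\sigma+\kappa+o(1)}$ probes in expectation. Theorem 3 gives
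$$\sigma\ge\psi(\gamma+\kappa)-\kappa=\varphi(\gamma).\qquad\square$$

The same proof applies if the answers are only required to be within total variation distance $\delta$ of the ideal distribution.

## 7 Conclusion

We have determined the query exponents of search, fair sampling, and independent fair sampling for $k$-copy indexes. With constant replication and constant error, the two fairness notions of [5] are polynomially separated. A single sample may ignore a neighbor that was stored in an unlucky place, while independent samples must eventually reach it.

Two questions remain. For $n$ different query points with total error $n^{-\gamma}$, our results place the optimal exponent between $\varphi(\gamma)$ and $\psi(\gamma+1)$ but do not determine it. We also do not know whether data-dependent keys can remove the price of independence.

## References

[1] T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. FOCS 2020.

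[2] A. Andoni, T. Haris, E. Kelman, and K. Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272, 2026.

[3] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.

[4] M. Aumüller, S. Har-Peled, S. Mahabadi, R. Pagh, and F. Silvestri. Sampling a near neighbor in high dimensions: Who is the fairest of them all? ACM Trans. Database Syst., 2022. arXiv:2101.10905.

[5] M. Aumüller, R. Pagh, and F. Silvestri. Fair near neighbor search: Independent range sampling in high dimensions. PODS 2020. arXiv:1906.01859.

[6] M. Bawa, T. Condie, and P. Ganesan. LSH Forest: Self-tuning indexes for similarity search. WWW 2005.

[7] A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.

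[8] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete, 1985.

[9] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA 2017.

[10] G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. J. Funct. Anal., 2021.

[11] S. Har-Peled and S. Mahabadi. Near neighbor: Who is the fairest of them all? NeurIPS 2019.

[12] X. Hu, M. Qiao, and Y. Tao. Independent range sampling. PODS 2014.

[13] M. Kapralov. Smooth tradeoffs between insert and query complexity in nearest neighbor search. PODS 2015.

[14] R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS 1983.

[15] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

[16] Q. Lv, W. Josephson, Z. Wang, M. Charikar, and K. Li. Multi-probe LSH: Efficient indexing for high-dimensional similarity search. VLDB 2007.

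[17] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). ACM Trans. Comput. Theory, 2014.

[18] R. Panigrahy. Entropy based nearest neighbor search in high dimensions. SODA 2006.

[19] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[20] P. Sun, D. Simcha, D. Dopson, R. Guo, and S. Kumar. SOAR: Improved indexing for approximate nearest neighbor search. NeurIPS 2023.

[21] A. Wei. Optimal Las Vegas approximate near neighbors in $\ell_p$. SODA 2019.
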